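\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Reg}{\mathcal R_T}
\newcommand{\calP}{\mathcal P}
\newcommand{\calH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root-or-Linear Regret Dichotomy via\\ Rigid Ladders and Logarithmic Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which regret rates can occur in the online optimization of piecewise-Lipschitz functions with polynomial or restricted Pfaffian boundaries. This is the problem behind the root anti-concentration questions of Balcan, Pegden, and Sharma. We allow any number of parameters, and coefficients that are arbitrary semialgebraic functions of a hidden adversarial input and of bounded-density noise. For every such model, the minimax regret is either $O(\sqrt T\log T)$ or $\Omega(T)$. A qualitative condition, stability, separates the two cases. No anti-concentration estimate is assumed, and the upper bound holds even for models in which every finite grid has linear regret. The main step is new already without noise: the sequential fat-shattering dimension of a semialgebraic class is either infinite at some scale or $O(\log(1/\gamma))$ at scale $\gamma$. The restriction on Pfaffian functions is necessary. With the unrestricted exponential, every rate $T^\beta$ with $1/2<\beta<1$ occurs. We derive necessary and sufficient learnability criteria for random monic polynomials and for random linear combinations of features, and apply them to graph learning.
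\end{abstract}

\section{Introduction}

\subsection{Problem setting and open questions}

On a fixed instance, the performance of a tunable algorithm is typically piecewise Lipschitz in its parameters, with pieces cut out by polynomial or Pfaffian equations. An adversary who controls these equations can force linear regret, so guarantees for online tuning assume some randomness in the instances. The usual way to exploit it is dispersion. One bounds the probability that a boundary meets a small ball, and concludes that a fine grid competes with the best parameter \citep{bdv,bdp,bs,bns}.

\citet{bps} asked which coefficient laws for polynomials, and which normalizations of Pfaffian features, bound the probability of a root in an interval $I$ by $C|I|$. Their stated aim was to clarify when sublinear regret is possible. \citet{wang} characterized finiteness of $C$ in both cases, through the densities of the ordered roots and through the projective speed of the feature curve; see also \citet{valg}.

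Finiteness of $C$ is, however, only a sufficient condition for learning. For uniform $\omega$, the root of $\theta-\omega^2$ has $C=\infty$ and causes no difficulty. Example~\ref{ex:circles} below is learnable although no finite grid is of any use. The underlying question therefore remains.

\begin{center}
\begin{minipage}{0.85\textwidth}\centering\itshape
For which random polynomial and Pfaffian boundaries, in any number of parameters, is sublinear regret possible, and what is the optimal rate when it is?
\end{minipage}
\end{center}

\subsection{The dichotomy}

In our models an oblivious adversary chooses a hidden input $z_t$, and nature draws noise $\omega_t$ with density at most $A$. The utility of a parameter $\theta$ is an $L$-Lipschitz function of a semialgebraic response $h(\theta,z_t,\omega_t)$, which may be discontinuous. The coordinates of $\theta$ may include the values of a Pfaffian chain on a compact box. Theorem~\ref{thm:main} shows that the minimax regret satisfies
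\[
 \Reg\le C\sqrt T\log(2ALT)\qquad\text{or}\qquad \Reg\ge cT,
\]
with constants that depend only on the model. The second case occurs exactly when, for some $\eps>0$, there are arbitrarily long sequences $(\theta_i,z_i)$ in which $h(\theta_i,z_j,\cdot)$ and $h(\theta_j,z_i,\cdot)$ are $\eps$ apart in $L^1$ for all $i\ne j$. In particular, any proof of regret $o(T)$ for such a model implies regret $\widetilde O(\sqrt T)$.

For the two families of \citet{bps}, the criterion takes concrete forms. A family of random monic polynomials is learnable exactly when, for each $\eps$, only boundedly many disjoint intervals can each receive a root with probability $\eps$ (Corollary~\ref{cor:monic}). For linear combinations $\langle\alpha,F\rangle$, what is needed of $F/\|F\|_2$ is stability, which does not require Lipschitz continuity (Corollary~\ref{cor:features}). Condition numbers enter the regret only through their logarithm (Corollary~\ref{cor:conditioning}). Theorem~\ref{thm:sharp} locates the limit of the phenomenon: the dichotomy holds over an o-minimal structure if and only if the structure is polynomially bounded.

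\subsection{Graph-learning applications}

Section~\ref{sec:apps} treats versions of the two graph models of \citet{wang} with several parameters. With random misclassification costs, the weights of a polynomial kernel can be tuned with regret $O(\sqrt T\log(2AT/\delta))$, where $\delta$ is the smallest nonzero feature value. No lower bound on the edge weights is needed, and the regret becomes linear at $\delta=0$. A common random offset suffices for one parameter, but fails for two.

\subsection{Related work}

\paragraph{Smoothed and constrained adversaries.}
Square-root regret is known when all instance laws have bounded density with respect to one base measure \citep{hrs,bdgr}, and \citet{bsr} treat a general modulus of absolute continuity. Our laws may be mutually singular. The closest learning-theoretic work is that of \citet{bk}. They characterize sublinear regret for binary classification under an arbitrary class of laws, by finiteness of a tree dimension at every scale, and leave tight rates open. Our main result is that, in the algebraic setting, finiteness of such a dimension forces logarithmic growth.

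\paragraph{Stability and online learning.}
The stability condition comes from model theory \citep{byu}. Without noise, its qualitative equivalence with online learnability is known \citep{cf,ab}. That equivalence rests on the correspondence between trees and ladders due to Shelah and \citet{hodges}; \citet{ct} give quantitative real-valued versions. We adapt the argument of Hodges. Our algorithm uses the version spaces of \citet{littlestone}, the expert construction of \citet{bpss}, and a minimax and $\eps$-net step of the kind used by \citet{hlm}.

\paragraph{Tame geometry.}
Passing to a subsequence on which one term of a polynomial dominates is an idea from geometric Ramsey theory \citep{bm,por}. The polyhedral shape of tame sets in logarithmic coordinates underlies the work of \citet{alessandrini}. We derive the fibered form that we need from the preparation theorem of \citet{ds}.

\section{Setup and stability}

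Fix an o-minimal expansion of the real field that is \emph{polynomially bounded}: every definable function of one variable is eventually bounded by a power. Its definable sets and maps are called \emph{tame}. The semialgebraic sets are one example. The globally subanalytic sets are another, and they include the graph of every Pfaffian map on a compact box inside its domain. We use cell decomposition and definable choice as in \citet{vdd}.

A \emph{model} consists of nonempty tame sets $\Theta\subseteq\R^p$ and $Z\subseteq\R^{p'}$, and a semialgebraic map
\[
 h:\R^p\times\R^{p'}\times\Omega\to[0,1]^q,\qquad \Omega=[0,1]^k,\quad k\ge1 .
\]
Let $A,L\ge1$. An environment fixes $z_1,\dots,z_T\in Z$ and the laws of independent pairs $(\omega_t,\ell_t)$. Here $\omega_t$ has density at most $A$ on $\Omega$. The function $\ell_t:[0,1]^q\to[0,1]$ is $L$-Lipschitz for the maximum norm, and may depend on $\omega_t$. The utility in round $t$ is
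\[
 u_t(\theta)=\ell_t\bigl(h(\theta,z_t,\omega_t)\bigr).
\]
The learner knows the model and $A,L,T$. It chooses $\theta_t\in\Theta$ and then sees the function $u_t$. Formally, it receives some admissible triple $(z',\omega',\ell')$ that defines the same function. The environment selects this triple measurably, so $z_t$ may stay hidden. Our lower bounds hold even when the true triple is shown. Put
\[
 \Reg=\inf_{\text{learner}}\ \sup_{\text{environment}}\ \E\Bigl[\sup_{\theta\in\Theta}\sum_{t=1}^Tu_t(\theta)-\sum_{t=1}^Tu_t(\theta_t)\Bigr].
\]

\begin{example}[Boundary models]\label{ex:boundary}
Let $x$ range over a tame subset of a unit cube, let $\Psi$ be a tame map, and put $\theta=(x,\Psi(x))$. Let $\phi_1,\dots,\phi_m$ be semialgebraic functions of $(\theta,z,\omega)$. Let $h$ consist of $x$ and the indicator vector of the sign pattern of $(\phi_a)_a$. By Lipschitz extension, the admissible utilities are exactly the $[0,1]$-valued functions that are $L$-Lipschitz in $x$ on each sign class. The choice $\phi_a=\langle\alpha_a(z,\omega),\Psi(x)\rangle$ gives polynomial and restricted Pfaffian boundaries, with coefficient laws that may be dependent or singular.
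\end{example}

Write $h_{\theta,z}=h(\theta,z,\cdot)$ and $\|f\|_1=\int_\Omega\|f(\omega)\|_\infty\,d\omega$. The model is \emph{stable} if, for every $\eps>0$, there is a bound on the length of sequences $(\theta_i,z_i)\in\Theta\times Z$ with
\begin{equation}\label{eq:asym}
 \|h_{\theta_i,z_j}-h_{\theta_j,z_i}\|_1\ge\eps\qquad\text{for all }i\ne j .
\end{equation}
Nothing is assumed about how the bound depends on $\eps$.

\begin{theorem}[Regret dichotomy]\label{thm:main}
Every model has constants $c,C>0$ such that the following hold for all $A,L,T\ge1$.
\begin{enumerate}[label=(\alph*)]
\item If the model is stable, then $\Reg\le C\sqrt T\log(2ALT)$.
\item If the model is not stable, then $\Reg\ge cT$.
\item If $\|h_{\theta,z}-h_{\theta',z}\|_1>0$ for some $\theta,\theta'\in\Theta$ and $z\in Z$, then $\Reg\ge c\sqrt T$.
\end{enumerate}
\end{theorem}

Part (a) follows from Theorems~\ref{thm:gap} and~\ref{thm:interface}. Parts (b) and (c) are standard arguments, given in Appendix~\ref{app:stability}.

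\subsection{Tests, ladders, and rank}

A \emph{test} is a tuple $\tau=(z,\iota,\sigma,r,B)$ with $z\in Z$, $\iota\in\{1,\dots,q\}$, $\sigma=\pm1$, $r\in\R$, and $B\subseteq\Omega$ a closed axis-parallel cube. Its \emph{width} $|\tau|>0$ is the side length of $B$. Let $\tau(\theta)$ be the function $\sigma(h_\iota(\theta,z,\cdot)-r)$ on $B$. Inequalities for $\tau(\theta)$ are required to hold on all of $B$. For $V\subseteq\Theta$, put
\[
 V_\tau^\pm=\{\theta\in V:\pm\tau(\theta)\ge|\tau|\}.
\]
An \emph{$N$-grid test} has $r\in\{0,1/N,\dots,1\}$, and its cube is one of the $N^k$ grid cubes of $\Omega$.

\begin{lemma}[Cube lemma]\label{lem:cube}
There is $C_0$, depending only on $h$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If a cube in $\Omega$ is cut into $N^k$ equal cubes, then $h_\iota(\theta,z,\cdot)-r$ has constant sign on all but a fraction $C_0/N$ of them.
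\item If $\|h_{\theta,z}-h_{\theta',z'}\|_1\ge\eps$ and $N\ge C_0\eps^{-2}$, then there are $N$-grid tests $\tau=(z,\iota,\sigma,r,B)$ and $\tau'=(z',\iota,\sigma,r,B)$ with $\tau(\theta)\ge1/N$ and $\tau'(\theta')\le-1/N$.
\end{enumerate}
\end{lemma}

A \emph{$\gamma$-ladder} is a sequence $(\theta_i,\tau_i)$, with $\theta_i\in\Theta$ and $|\tau_i|\ge\gamma$, such that
\[
 \tau_j(\theta_i)\ge|\tau_j|\quad(i>j),\qquad\qquad \tau_j(\theta_i)\le0\quad(i<j).
\]

\begin{lemma}[Ladder criterion]\label{lem:ladder}
A model is unstable if and only if it has arbitrarily long $\gamma$-ladders for some fixed $\gamma>0$.
\end{lemma}

For a set $X$ of tests, define $\rk(V,X)$ recursively. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $d\ge0$, we have $\rk(V,X)\ge d+1$ when some $\tau\in X$ has $\rk(V_\tau^+,X)\ge d$ and $\rk(V_\tau^-,X)\ge d$. Write $\rk_\gamma(V)$ when $X$ consists of all tests of width at least $\gamma$.

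\section{The rank gap and logarithmic contraction}

\begin{theorem}[Rank gap]\label{thm:gap}
Every stable model has a constant $C$ such that $\rk_\gamma(\Theta)\le C\log(2/\gamma)$ for all $\gamma\in(0,1]$.
\end{theorem}

\begin{corollary}[Noise-free classes]
Let $f:\Theta\times Z\to[0,1]$ be semialgebraic. The sequential fat-shattering dimension \citep{rst} of $\{f(\theta,\cdot):\theta\in\Theta\}$ is either infinite at some scale or $O(\log(2/\gamma))$ at scale $\gamma$.
\end{corollary}

\begin{proof}
For $h=f$, the number $\rk_\gamma(\Theta)$ is this dimension with margin $\gamma$ on each side. In the stable case apply Theorem~\ref{thm:gap}. Otherwise, binary search along long $\gamma$-ladders gives arbitrarily deep trees with margin $\gamma/2$.
\end{proof}

Stability bounds the ladders at each fixed width. A failure of Theorem~\ref{thm:gap} supplies long ladders only at widths that tend to zero, and such ladders exist already for $h=\theta$. The proof isolates a stronger kind of ladder, which can be rescaled to a fixed width.

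Encode tests as real vectors. By quantifier elimination, there are polynomials $P_1,\dots,P_{l_0}$ in $(\theta,\tau)$ whose signs determine whether $\tau(\theta)\ge|\tau|$ and whether $\tau(\theta)\le0$. Let $\calP$ be the space of polynomials in $\theta$ of degree at most $\max_l\deg P_l$, and put $n=\dim\calP$. A $\delta$-ladder is \emph{rigid} if there are $Q_l\in\calP$ and $c_{l,j}\in\R$ such that
\begin{equation}\label{eq:rigid}
 |P_l(\theta_i,\tau_j)-c_{l,j}Q_l(\theta_i)|\le\delta\,|c_{l,j}Q_l(\theta_i)|\qquad\text{for all $l$ and all $i>j$}.
\end{equation}
Thus, below the diagonal, each matrix $P_l(\theta_i,\tau_j)$ has rank at most one up to relative error $\delta$.

\begin{proposition}[Extraction]\label{prop:extract}
Suppose $\rk_\gamma(\Theta)/\log(2/\gamma)$ is unbounded on $(0,1]$. Then for every $m$ there are rigid $\delta$-ladders of length $m$ with $\delta$ arbitrarily small.
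\end{proposition}

\paragraph{Proof sketch.}
A rank much larger than $\log(1/\gamma)$ survives a partition of the parameters into $\gamma^{-O(1)}$ parts. Any $n+1$ members of $\calP$ are linearly dependent, so two of them are nearly proportional on one such part. We impose this proportionality at each step of the passage from a tree to a ladder.

\begin{proposition}[Contraction]\label{prop:contract}
Suppose that for every $m$ there are rigid $\delta$-ladders of length $m$ with $\delta$ arbitrarily small. Then there are arbitrarily long $\gamma_0$-ladders for some fixed $\gamma_0>0$.
\end{proposition}

\paragraph{Proof sketch.}
On a subsequence, the sign of each $P_l(\theta_i,\tau_j)$ is that of one dominant product of a function of $\theta_i$ and a function of $\tau_j$. In logarithmic coordinates, dominance is a linear inequality, and the tame constraints describe a convex polyhedron up to bounded error. We shrink the whole ladder toward a fixed point of this polyhedron by a factor of order $1/\log(1/\delta)$. The widths are then bounded below. The inequalities for $i>j$ survive because rigidity gives them slack of order $\log(1/\delta)$. Those for $i<j$ survive because the fixed point is chosen to satisfy them.

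\medskip
Theorem~\ref{thm:gap} follows from the two propositions and Lemma~\ref{lem:ladder}. Full proofs are in Appendix~\ref{app:gap}.

\section{The regret interface and boundary criteria}

\begin{theorem}[From rank to regret]\label{thm:interface}
Let $N=\lceil C_0(ALT)^2\rceil$, and suppose $d=\rk_{1/N}(\Theta)$ is finite. Then
\[
 \Reg\le C\sqrt{(d+1)\,T\log(2ALT)},
\]
where $C$ depends only on $h$.
\end{theorem}

\paragraph{Proof sketch.}
Each expert maintains a version space. Either this set is covered by polynomially many sets of smaller rank, or it carries a distribution that gives little mass to every smaller-rank side of a test. In the second case the expert plays that distribution. The parameters that beat it significantly are then covered by polynomially many sets of smaller rank. The learner can find such a cover without knowing the $z_t$. Exponential weights selects the switching times and the members of the covers.

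\subsection{Polynomial and Pfaffian boundaries}

Consider $\theta^d+\sum_{j<d}\alpha_j(z,\omega)\theta^j$ on $\Theta=[0,1]$, where $\alpha$ is semialgebraic. Allow all $[0,1]$-valued utilities that are $L$-Lipschitz between consecutive roots. Let $\mathcal N(\eps)$ be the supremum of the sizes of families of disjoint closed intervals in $\Theta$, each of which contains a root with probability at least $\eps$ for some $z\in Z$ and uniform $\omega$. This is an interval version of the fragmentation number of \citet{bsr}.

\begin{corollary}[Monic polynomials]\label{cor:monic}
If $\mathcal N(\eps)<\infty$ for every $\eps\in(0,1]$, then $\mathcal N(\eps)\le(2/\eps)^C$ and $\Reg\le C\sqrt T\log(2ALT)$. Otherwise $\Reg\ge cT$.
\end{corollary}

\begin{corollary}[Linear combinations of features]\label{cor:features}
In Example~\ref{ex:boundary}, let $\phi_a=\langle\alpha,F_a(\theta,z)\rangle$, where $\alpha=2\omega-\mathbf 1\in[-1,1]^k$. Put $G=(F_a/\|F_a\|_2)_a$, with $0/0=0$. The model is stable if and only if, for every $\eps>0$, the sequences with $\|G(\theta_i,z_j)-G(\theta_j,z_i)\|\ge\eps$ for all $i\ne j$ have bounded length.
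\end{corollary}

The condition always holds when $F$ does not depend on $z$, even if $F$ has common zeros or infinite projective speed.

\begin{corollary}[No deterministic root]\label{cor:compact}
In Example~\ref{ex:boundary}, let $\Theta$ and $Z$ be compact and let the $\phi_a$ be continuous. If $\phi_a(\theta,z,\cdot)\ne0$ almost everywhere for every $a,\theta,z$, then the model is stable.
\end{corollary}

\begin{corollary}[Logarithmic cost of conditioning]\label{cor:conditioning}
Let $(Z_\delta)_{0<\delta\le1}$ be a tame family that increases as $\delta$ decreases, and suppose that each $(\Theta,Z_\delta,h)$ is stable. Then its regret is at most $C\sqrt T\log(2ALT/\delta)$, with $C$ independent of $\delta$.
\end{corollary}

\begin{example}[Learning without a grid]\label{ex:circles}
Let $\Theta=[0,1]^2$, $Z=\Theta\setminus\{0\}$, and $F(\theta,z)=(\|z\|^4,\|\theta-z\|^2)$. For uniform $\alpha$, with probability $1/4$ the boundary is a circle about $z$ of radius at most $\|z\|^2$. Any finite set of parameters misses the disc of radius $\|z\|^2$ about some $z$. Rewarding only the interiors of these circles gives that set regret $T/4$. Nevertheless the model is stable (Appendix~\ref{app:criteria}), so $\Reg=O(\sqrt T\log T)$.
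\end{example}

\subsection{Sharpness of polynomial boundedness}

\begin{theorem}[Intermediate rates]\label{thm:sharp}
For $a>1$, let $\Theta=\Omega=[0,1]$ and
\[
 Z=\{(c,s,\delta):c\in[0,1],\ s\in(0,1],\ \delta=\exp(-s^{-a})\},\qquad
 h=\ind\{\omega\le s,\ s(\theta-c)>\delta\omega\}.
\]
For fixed $A$ and $L$, the minimax regret is of exact order $T^{a/(a+1)}$. Consequently, Theorem~\ref{thm:main} holds for all $\Theta$ and $Z$ definable in an o-minimal expansion of the real field if and only if that expansion is polynomially bounded.
\end{theorem}

\paragraph{Proof sketch.}
The adversary can place a root to about $s^{-a}$ bits of accuracy, but succeeds only with probability $s$. Balancing $s^{-a}$ against $sT$ gives the lower bound, and chaining matches it. An o-minimal structure that is not polynomially bounded defines the exponential \citep{miller}.

\section{Graph-learning applications}\label{sec:apps}

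\subsection{Cost-sensitive kernels with several parameters}

Fix a kernel degree $d\ge1$ and a bound, at least three, on the number of vertices. The adversary chooses a complete graph with labeled and unlabeled vertices, binary labels, and nonzero features $s(a,b)\in(\{0\}\cup[\delta,1])^p$. A parameter $\theta\in(0,1]^p$ gives edge weights $\langle\theta,s(a,b)\rangle^d$ and harmonic scores $f_v\in[0,1]$. Costs $(C^{\rm FN},C^{\rm FP})\in[0,1]^2$ have density at most $A$. Following \citet{wang}, an unlabeled vertex $v$ is predicted positive when $C^{\rm FN}f_v\ge C^{\rm FP}(1-f_v)$. The utility is one minus the average misclassification cost.

\begin{theorem}\label{thm:graph}
For $\delta\in(0,1]$, the regret is at most $C\sqrt T\log(2AT/\delta)$, where $C$ depends only on $p$, $d$, and the graph size. For $\delta=0$ and $p\ge2$, it is at least $T/7$.
\end{theorem}

\paragraph{Proof sketch.}
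The scores need not be uniformly continuous in $\theta$. By the matrix-tree theorem, however, they are equicontinuous in the nonzero features, and this suffices for stability.

\subsection{Common-offset kernels}

Now use weights $(\langle\theta,s(a,b)\rangle+V)^d$ with a common random offset $V\ge0$, threshold the scores at $1/2$, and measure accuracy. Let $p=2$. Join one unlabeled vertex to a positive vertex with features $(1/2,1)$, and to a negative vertex with features $((1+c)/2,1/2)$, where $c\in[0,1]$. The prediction is $\ind\{\theta_2\ge c\theta_1\}$, whatever the value of $V$. Binary search over $c$ with random labels gives regret $T/2$. The one-parameter guarantee of \citet{wang} thus has no analogue for mixing weights.

\section{Conclusion}

For polynomial and restricted Pfaffian boundaries, sublinear regret implies square-root regret up to one logarithm, and stability determines whether it is available. Intermediate rates appear once the model can define the unrestricted exponential.

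The theorem is structural. Its constant is not explicit, and the algorithm is not efficient. The rounds are independent, as in \citet{wang}, and we do not know whether the gap persists when the adversary adapts to past noise. Finally, tame functions of $\theta$ and of $z$ must be combined semialgebraically, so a feature such as $e^{-\theta z}$ with real adversarial $z$ is not covered.

\appendix

\section{Proofs of the ladder criterion and the lower bounds}\label{app:stability}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
A semialgebraic subset of $[0,1]^k$ of dimension less than $k$ meets $O(N^{k-1})$ cubes of the $N$-grid, with a constant depending only on its description complexity \citep[Chapter~5]{yc}. After rescaling the given cube, apply this to the boundaries of the sign sets of $h_\iota(\theta,z,\cdot)-r$. This proves (a).

For (b), apply (a) to every coordinate of both functions, at every multiple of $\eps/8$ in $[0,1]$. The exceptional cubes have total volume $O(1/(\eps N))$, which is less than $\eps/2$ after enlarging $C_0$. The two functions differ by at least $\eps/2$ on a set of measure at least $\eps/2$, so this set meets a nonexceptional cube $B$. On $B$, every coordinate of each function oscillates by at most $\eps/8$. Hence, in some coordinate, their ranges on $B$ are separated by at least $\eps/4\ge3/N$. Choose a multiple $r$ of $1/N$ in this gap, at distance at least $1/N$ from both ends.
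\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Take a long sequence satisfying \eqref{eq:asym}, and fix $N\ge C_0\eps^{-2}$. Color each pair $j<i$ by the tuple $(\iota,\sigma,r,B)$ that Lemma~\ref{lem:cube}(b) gives for $h_{\theta_i,z_j}$ and $h_{\theta_j,z_i}$. Ramsey's theorem gives a long monochromatic subsequence. With $\tau_j=(z_j,\iota,\sigma,r,B)$, it is a $1/N$-ladder.

Conversely, a long $\gamma$-ladder has a long subsequence on which $\iota$ and $\sigma$ are constant, the thresholds differ by at most $\gamma/2$, and all cubes contain the same cube $B$ of the $\lceil2/\gamma\rceil$-grid. For $i>j$, we then have $\sigma h_\iota(\theta_i,z_j,\cdot)-\sigma h_\iota(\theta_j,z_i,\cdot)\ge\gamma/2$ on $B$. So \eqref{eq:asym} holds with $\eps=(\gamma/3)^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b),(c)]
Take a $\gamma$-ladder of length $2^{T+1}$ and a uniformly random odd index $i^*$. Run binary search for $i^*$. In round $t$, let $j_t$ be the even index that halves the remaining candidates, and put $\epsilon_t=\operatorname{sign}(i^*-j_t)$. Write $\tau_{j_t}=(z_t,\iota,\sigma,r,B)$ and draw $\omega_t$ uniformly. Set $\ell_t\equiv1/2$ if $\omega_t\notin B$, and otherwise
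\[
 \ell_t(y)=\tfrac12+\epsilon_t\Bigl(\min\{\gamma,\max\{0,\sigma(y_\iota-r)\}\}-\tfrac\gamma2\Bigr).
\]
For each value of $i^*$ this is an admissible environment. The sign $\epsilon_t$ is uniform and independent of the past, of $j_t$, and of $\omega_t$. The learner therefore earns $1/2$ per round in expectation, whereas $\theta_{i^*}$ earns at least $1/2+\gamma^{k+1}/2$. This proves (b).

For (c), Lemma~\ref{lem:cube}(b) gives a test of some width $\gamma$ that separates $\theta$ from $\theta'$. Use it in every round, with independent uniform signs $\epsilon_t$. The regret is at least $\frac\gamma2\E|\sum_t\epsilon_t\ind\{\omega_t\in B\}|\ge c\sqrt T$.
\end{proof}

\section{Proof of the rank gap}\label{app:gap}

\subsection{Partition properties of rank}

\begin{lemma}\label{lem:rank}
Let $V$ be nonempty.
\begin{enumerate}[label=(\alph*)]
\item Replacing the cube of each test in $X$ by a subcube does not decrease $\rk(V,X)$.
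\item $\rk(V,X_0\cup X_1)\le\rk(V,X_0)+\rk(V,X_1)$.
\item If $\rk(V,X)\ge D$ and $V$ is split into fewer than $e^{D/8}$ parts, then some part has rank greater than $D/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shrinking a cube enlarges both sides of the test, which gives (a).

For (b), we show by induction on $D$ that the sum is at least $D$ whenever the left side is. Suppose $D\ge1$ and that the root test lies in $X_0$, say. On both of its sides the sum is at least $D-1$. Let $V'$ be the side of smaller $X_0$-rank. Then $\rk(V,X_0)\ge\rk(V',X_0)+1$ and $\rk(V,X_1)\ge\rk(V',X_1)$.

For (c), rank at least $D$ is witnessed by a complete binary tree of tests, with $2^D$ points of $V$ at its leaves. A set of leaves of rank at most $d$ has at most $\sum_{a\le d}\binom Da$ elements. This follows by induction, since one of its two sides at the root has rank at most $d-1$. For $d\le D/4$, Hoeffding's inequality bounds the sum by $2^De^{-D/8}$.
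\end{proof}

\subsection{Extraction of rigid ladders}

\begin{proof}[Proof of Proposition~\ref{prop:extract}]
Rank increases as the width decreases. We can therefore choose $\gamma_\nu\to0$ with $\rk_{\gamma_\nu}(\Theta)/\log(1/\gamma_\nu)\to\infty$, infinite ranks being allowed. Put $\delta_\nu=\gamma_\nu^2$ and fix a nonprincipal ultrafilter on the indices $\nu$. In this proof, all sets, points, tests, polynomials, and coefficients are sequences indexed by $\nu$. Statements about them hold for almost all $\nu$, and the index is suppressed.

Call $(V,X)$ \emph{large} if $\rk(V,X)/\log(1/\gamma)\to\infty$ along the ultrafilter, and all widths in $X$ are at least $c\gamma$ for some $c>0$ independent of $\nu$. These widths then exceed $\delta$. A \emph{refinement} of $(V,X)$ is a large pair $(V',X')$ such that $V'\subseteq V$ and each test of $X'$ arises from a test of $X$ by passing to a subcube, possibly the same one. Large pairs exist by assumption. By Lemma~\ref{lem:rank}, if $V$ is split into $O(1/\delta)$ parts, or $X$ into two parts, then one of the parts gives a refinement.

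\emph{Step 1: reference polynomials.}
Say that $Q,Q'\in\calP$ are \emph{locked} on $V$ if neither has a zero there, $Q'/Q$ has constant sign, and $\log|Q'/Q|$ varies by at most $\delta/2$. In that case $|Q'-cQ|\le\delta|cQ|$ on $V$ for some $c$. A list $Q^1,\dots,Q^s\in\calP$ is \emph{free} for a large pair $(V,X)$ if no member has a zero in $V$ and no two members are locked on any refinement.

A free list has $s\le n$. Otherwise there is a nontrivial relation $\sum_ac_aQ^a=0$. At each $\theta\in V$, the two largest of the numbers $|c_aQ^a(\theta)|$ are nonzero, and their ratio lies in $[1,s]$. Split $V$ according to their indices, the sign of the quotient of the two polynomials, and the logarithm of this ratio to precision $\delta/2$. There are $O(1/\delta)$ parts. One of them gives a refinement on which two members are locked, a contradiction.

Among all large pairs, choose $(V_1,X_1)$ with a free list $Q^1,\dots,Q^s$ of maximal length. Note that $s\ge1$, since the list $(1)$ is free. We claim that, for every $P\in\calP$, every refinement of $(V_1,X_1)$ has a further refinement on which
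\begin{equation}\label{eq:lock}
 |P-cQ^a|\le\delta|cQ^a|\qquad\text{for some $a$ and $c$}.
\end{equation}
First refine so that $P$ vanishes everywhere or nowhere. In the first case take $c=0$. In the second, maximality shows that the list extended by $P$ is not free. Two of its members are therefore locked on a further refinement, and one of them must be $P$.

\emph{Step 2: the ladder.}
Given $(V_j,X_j)$, choose any $\theta_j\in V_j$. Fix an integer $N_0>C_0$. By Lemma~\ref{lem:cube}(a), each $\tau\in X_j$ can be shrunk by the factor $N_0$ so that $\tau(\theta_j)$ has constant sign. Splitting the shrunken tests by this sign gives $\epsilon_j=\pm1$ and a refinement $(V_j,X'_j)$ with
\[
 \epsilon_j\tau(\theta_j)\le0\qquad\text{for all }\tau\in X'_j .
\]
By the definition of rank, some $\tau'_j\in X'_j$ splits $V_j$ into two sides that both form large pairs with $X'_j$. Let $\tau_j$ be $\tau'_j$ with its sign $\sigma$ multiplied by $\epsilon_j$, and pass to the side on which $\tau_j(\theta)\ge|\tau_j|$. Now apply \eqref{eq:lock} successively to $P_l(\cdot,\tau_j)$ for $l\le l_0$. This gives a refinement $(V_{j+1},X_{j+1})$, indices $a_{l,j}$, and constants $c_{l,j}$.

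Perform $2mn^{l_0}$ steps, and keep $m$ of them that share $\epsilon_j$ and all the $a_{l,j}$. For $i>j$ we have $\theta_i\in V_{j+1}$, which gives both $\tau_j(\theta_i)\ge|\tau_j|$ and \eqref{eq:rigid}. For $i<j$, the test $\tau'_j$ arises by shrinking a member of $X'_i$, so $\tau_j(\theta_i)=\epsilon_i\tau'_j(\theta_i)\le0$. We have thus built a rigid $\delta_\nu$-ladder of length $m$ for almost all $\nu$.
\end{proof}

\subsection{Dominant expansions}

\begin{lemma}\label{lem:dominant}
Given $n$, $m$, and $K\ge2n$, there is $M$ with the following property. Let $\beta$ be a bilinear form on $\R^n\times\R^n$, and let $v_i,v'_i\in\R^n$ for $i\le M$. Then there are a set $I$ of $m$ indices and bilinear forms $t_1,\dots,t_n$ of rank at most one such that:
\begin{enumerate}[label=(\roman*)]
\item $\beta=\sum_et_e$ on $U\times U'$, where $U=\operatorname{span}\{v_i:i\in I\}$ and $U'=\operatorname{span}\{v'_i:i\in I\}$;
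\item $|t_e(v_i,v'_j)|\le|t_1(v_i,v'_j)|/K$ for all $e\ge2$ and all $i<j$ in $I$.
\end{enumerate}
In particular, $|t_e(v_i,v'_j)|\le2|\beta(v_i,v'_j)|$ for all $e$ and all $i<j$ in $I$.
\end{lemma}

\begin{proof}
We use induction on the rank of $\beta$, and produce at most that many nonzero forms. Rank zero is trivial. Write $\beta_{ij}=\beta(v_i,v'_j)$. By Ramsey's theorem, we may assume that the $\beta_{ij}$ with $i<j$ are all zero or all nonzero.

Suppose they are all zero. The space $\operatorname{span}\{v_1,\dots,v_i\}$ is constant on some range $i_0\le i\le i_0+m$. For $I=\{i_0+1,\dots,i_0+m\}$, the form $\beta$ vanishes on $U\times U'$, and we take all $t_e=0$.

Suppose they are all nonzero. Call $i<i'<j<j'$ \emph{good} if
\[
 \Bigl|\frac{\beta_{ij'}\beta_{i'j}}{\beta_{ij}\beta_{i'j'}}-1\Bigr|\le\frac1{2K}.
\]
Every sufficiently large index set contains a good quadruple. Indeed, its last $n+1$ vectors $v'_j$ satisfy a nontrivial relation $\sum_jc_jv'_j=0$. For each earlier $i$, the two terms $c_j\beta_{ij}$ of largest modulus have a quotient in $\pm[1/n,n]$. By the pigeonhole principle, two indices $i<i'$ have the same pair $j<j'$ and nearly the same quotient. By Ramsey's theorem, we may therefore assume that all quadruples are good.

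Denote the first and last indices by $0$ and $\infty$, remove them from the sequence, and put
\[
 t_1(v,v')=\beta(v,v'_\infty)\,\beta(v_0,v')/\beta_{0\infty}.
\]
Goodness of $0<i<j<\infty$ says that $|\beta-t_1|\le|t_1|/(2K)$ at $(v_i,v'_j)$. The form $\beta-t_1$ has smaller rank, since its left kernel contains that of $\beta$ and also $v_0$. By induction it expands as $t_2+\dots+t_n$ on a subsequence, with $|t_e|\le2|\beta-t_1|\le|t_1|/K$ for $i<j$.

The last assertion of the lemma follows from (i) and (ii), because $K\ge2n$.
\end{proof}

\subsection{Logarithmic cells}

We use the following preparation theorem \citep[Theorem~2.1]{ds}. Given finitely many tame functions $f$ on $\R^{D-1}\times\R$, the space is covered by finitely many tame sets, on each of which
\begin{equation}\label{eq:prep}
 f(y',y_D)=a_f(y')\,|y_D-c(y')|^{\kappa_f}\,u_f(y',y_D),\qquad \tfrac12\le u_f\le2 .
\end{equation}
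Here $\kappa_f\in\R$, the functions $a_f$ and $c$ are tame, $c$ is common to all $f$, and $y_D\ne c(y')$ on the set. This is our only use of polynomial boundedness.

A map between subsets of $\R^D$ is \emph{triangular} if, for each $e$, its first $e$ coordinates depend only on the first $e$ coordinates of the argument.

\begin{lemma}\label{lem:cells}
Let $Y\subseteq\R^D$ be tame, and let $\mathcal F$ be a finite set of tame functions on $Y$. There are a constant $C_1$ and a finite partition of $Y$ into tame sets $\Gamma$, on each of which every $f\in\mathcal F$ has constant sign, with the following property. Each $\Gamma$ has a convex polyhedron $\Pi\subseteq\R^D$, triangular maps $\xi:\Gamma\to\Pi$ and $\rho:\Pi\to\Gamma$, and a linear form $\lambda_f$ for each $f$ that is nonzero on $\Gamma$, such that
\[
 \bigl|\log|f(y)|-\lambda_f(\xi(y))\bigr|\le C_1\quad(y\in\Gamma),\qquad
 \bigl|\log|f(\rho(s))|-\lambda_f(s)\bigr|\le C_1\quad(s\in\Pi).
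\]
\end{lemma}

\begin{proof}
We use induction on $D$; the case $D=0$ is trivial. By cell decomposition, it suffices to treat a cell on which \eqref{eq:prep} holds and $y_D-c(y')$ has constant sign.

If the cell is a graph, apply the induction hypothesis to the functions $f$ viewed on its base. Set $\xi_D=0$, and let $\rho$ lift to the graph.

Otherwise put $\zeta=|y_D-c(y')|$. The fibers of the cell are $\alpha(y')<\zeta<\alpha'(y')$, where $\alpha\ge0$ is tame and $\alpha'$ is tame or identically infinite. Apply the induction hypothesis on the base to the $a_f$, to $\alpha$, and to $\alpha'$ if it is finite. Work over one of the resulting parts, with data $\Pi',\xi',\rho'$ and constant $C'$. Put $\xi=(\xi',\log\zeta)$ and
\[
 \Pi=\{(s',s_D):s'\in\Pi',\ \lambda_\alpha(s')-C'\le s_D\le\lambda_{\alpha'}(s')+C'\},
\]
omitting the lower bound if $\alpha=0$ and the upper bound if $\alpha'=\infty$. Then $\xi$ maps into $\Pi$.

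For $s\in\Pi$, the number $s_D$ is within $2C'$ of the nonempty interval $(\log\alpha(\rho'(s')),\log\alpha'(\rho'(s')))$. Let $\rho(s)$ be a point of the fiber over $\rho'(s')$ with $|\log\zeta-s_D|\le2C'+1$. By \eqref{eq:prep}, $f$ has the sign of $a_f$, and both estimates hold for $\lambda_f(s)=\lambda_{a_f}(s')+\kappa_fs_D$.
\end{proof}

\subsection{Contraction to a fixed width}

\begin{proof}[Proof of Proposition~\ref{prop:contract}]
\emph{Step 1: two expansions.}
Let $v(\theta)\in\R^n$ list the monomials of $\calP$, and write $P_l(\theta,\tau)=\langle v(\theta),\pi_l(\tau)\rangle$. Let $K\ge2n$ be a constant, to be fixed in Step~2. For $m\ge2$, take a sufficiently long rigid $\delta$-ladder with $\delta\le1/(4nm)$, and write $Q_l=\langle v,q_l\rangle$.

For each $l$, apply Lemma~\ref{lem:dominant} twice to the inner product, passing to a subsequence each time. The first application is to the vectors $v(\theta_i)$ and $\pi_l(\tau_i)$, in the given order. The second is to $v(\theta_i)$ and $\pi_l(\tau_i)-c_{l,i}q_l$, in reverse order. Keep $2m$ indices, renumber them, and put
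\[
 y_i=\bigl(\theta_{2i-1},\ \tau_{2i},\ (c_{l,2i})_l\bigr),\qquad 1\le i\le m .
\]
Let $b$ be a real vector that lists the $q_l$, the two linear factors of every form $t_e$, and $n\times n$ matrices whose columns span the spaces $U,U'$ of the $2l_0$ applications.

Let $Y$ be the set of all $(b,y)$, with $y=(\theta,\tau,(c_l)_l)$, that satisfy three conditions:
\begin{itemize}
\item $\theta\in\Theta$ and $\tau$ is a test;
\item the $2l_0$ identities (i) encoded by $b$ hold on the encoded subspaces;
\item the vectors $v(\theta)$, $\pi_l(\tau)$, and $\pi_l(\tau)-c_lq_l$ lie in the corresponding subspaces.
\end{itemize}
The set $Y$ is tame and contains every $(b,y_i)$. For any two points $(b,y),(b,y')\in Y$ with the same $b$, we have two expansions, marked $-$ and $+$:
\begin{equation}\label{eq:expand}
 P_l(\theta,\tau')=\sum_{e=0}^nf^\pm_{l,e}(b,y)\,g^\pm_{l,e}(b,y').
\end{equation}
The $-$ expansion lists the forms $t_1,\dots,t_n$ of the first application, followed by zero. The $+$ expansion lists $c'_lQ_l(\theta)$, followed by the forms of the second application. Neither $Y$ nor the polynomials $f^\pm_{l,e},g^\pm_{l,e}$ depend on $K$, $m$, or $\delta$.

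Evaluate \eqref{eq:expand} at $(y_i,y_j)$. For $i\le j$, each term $e\ge1$ of the $-$ expansion is at most $1/K$ times term $0$ in modulus. For $i>j$, each term $e\ge1$ of the $+$ expansion is at most $2\delta$ times term $0$ in modulus. The latter follows from \eqref{eq:rigid} and the last assertion of Lemma~\ref{lem:dominant}. In both cases, $P_l$ has the sign of term $0$.

\emph{Step 2: linear inequalities.}
Apply Lemma~\ref{lem:cells} to $Y$, with the coordinates of $b$ listed first. Take for $\mathcal F$ all the $f^\pm_{l,e}$ and $g^\pm_{l,e}$, and the width $w=|\tau|$. Put
\[
 \kappa=4C_1+\log(2n),\qquad K=\exp(\kappa+4C_1).
\]
By the pigeonhole principle, there is one part $\Gamma$ that contains configurations $(b,y_1),\dots,(b,y_m)$ with the properties of Step~1, for arbitrarily large $m$ and with $\delta\to0$. Put $s_i=\xi(b,y_i)$.

Each term in \eqref{eq:expand} has constant sign on $\Gamma\times\Gamma$. If term $0$ of an expansion vanishes there, then all of its terms do, by Step~1. For each nonzero term with $e\ge1$, define the linear form
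\[
 \mu^\pm_{l,e}(s,s')=\lambda_{f^\pm_{l,0}}(s)+\lambda_{g^\pm_{l,0}}(s')-\lambda_{f^\pm_{l,e}}(s)-\lambda_{g^\pm_{l,e}}(s').
\]
We suppress the subscripts $l,e$. Step~1 gives
\begin{equation}\label{eq:slack}
 \begin{gathered}
 \mu^-(s_i,s_j)\ge\kappa\quad(i\le j),\qquad
 \mu^+(s_i,s_j)\ge\log(1/\delta)-\kappa\quad(i>j),\\
 \lambda_w(s_i)\ge-\log(1/\delta)-C_1 .
 \end{gathered}
\end{equation}

\emph{Step 3: contraction.}
Fix, once and for all, a point $s^*=s_1$ from one configuration. The case $i=j$ of \eqref{eq:slack} gives $\mu^-(s^*,s^*)\ge\kappa$. Choose $H\ge2\kappa$ such that $H\ge2\kappa+|\mu^+(s^*,s^*)|$ for all the forms $\mu^+$. For any configuration with $\log(1/\delta)\ge H$, put
\[
 \eta=\frac H{\log(1/\delta)},\qquad \tilde s_i=(1-\eta)s^*+\eta s_i\in\Pi .
\]
By linearity and \eqref{eq:slack},
\[
 \mu^-(\tilde s_i,\tilde s_j)\ge\kappa\quad(i\le j),\qquad
 \mu^+(\tilde s_i,\tilde s_j)\ge\kappa\quad(i>j),\qquad
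 \lambda_w(\tilde s_i)\ge-|\lambda_w(s^*)|-H-C_1 .
\]
Since $\xi$ and $\rho$ are triangular, the points $\rho(\tilde s_i)=(\tilde b,\tilde y_i)\in\Gamma$ share the same $\tilde b$. Hence \eqref{eq:expand} applies to each pair $(\tilde y_i,\tilde y_j)$. Use the $-$ expansion when $i\le j$ and the $+$ expansion when $i>j$. Each of its $n$ later terms is at most $e^{4C_1-\kappa}=1/(2n)$ times term $0$ in modulus.

Every $P_l(\tilde\theta_i,\tilde\tau_j)$ therefore has the sign of term $0$, which is the sign that $P_l$ had at $(y_i,y_j)$. These signs determine the ladder inequalities, so $(\tilde\theta_i,\tilde\tau_i)_{i\le m}$ is a ladder. Its widths are at least
\[
 \gamma_0=\exp\bigl(-|\lambda_w(s^*)|-H-2C_1\bigr),
\]
which does not depend on $m$.
\end{proof}

\section{Proof of the regret interface}

Write $\bar u_t=\E u_t$. In this appendix, constants $C$ depend only on $h$.

\begin{lemma}[Uniform concentration]\label{lem:conc}
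With probability at least $1-1/T$, every interval $J$ of rounds and every $\theta\in\Theta$ satisfy
\[
 \Bigl|\sum_{t\in J}\bigl(u_t(\theta)-\bar u_t(\theta)\bigr)\Bigr|\le\Delta(J):=C\sqrt{|J|\log(2LT)} .
\]
This uses only that $h$ is semialgebraic.
\end{lemma}

\begin{proof}
Condition on the data. Consider the signs of $h_\iota(\theta,z_t,\omega_t)-r$ for all $\iota$, all $t\in J$, and all multiples $r\in[0,1]$ of $1/(LT)$. By Warren's bound, they form at most $(2LT)^C$ patterns as $\theta$ varies. A pattern determines each $u_t(\theta)$ to within $1/T$. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore bound the expected supremum by $C\sqrt{|J|\log(2LT)}$. The bounded-differences inequality and a union bound over $J$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interface}]
All ranks in this proof are $\rk_{1/N}$.

\emph{Step 1: states.}
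Each set $\{\theta\in\R^p:\tau(\theta)\ge|\tau|\}$ is a fixed Boolean combination of sign conditions on $l_0$ linear forms in $v(\theta)$. A pointwise limit, along an ultrafilter, of the signs of linear forms on $\R^n$ is the sign of the first nonzero member of a list of at most $n$ linear forms. To see this, normalize the forms, take their limit, restrict to its kernel, and repeat. Hence one semialgebraic family $\calH$ contains all these sets and all their pointwise limits.

A \emph{reduction} of $V\subseteq\Theta$ is a set $V\cap H$, with $H\in\calH$, of smaller rank than $V$. A \emph{state} is a nonempty set obtained from $\Theta$ by successive reductions. At most $d$ reductions can occur.

\emph{Step 2: a cover or a distribution.}
Fix a state $V$. Let $\mathcal S$ consist of the reductions of the form $V_\tau^+$, where $\tau$ is an $N$-grid test. For $z\in Z$, let $E_z$ be the union of those whose test has first entry $z$. It is a union of at most $n_0=2q(N+1)N^k$ sets. At least one side of every $N$-grid test has smaller rank than $V$, and changing $\sigma$ exchanges the sides. Lemma~\ref{lem:cube}(b) thus gives
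\begin{equation}\label{eq:diam}
 \|h_{\theta,z}-h_{\theta',z}\|_1<\frac1{ALT}\qquad\text{for all }\theta,\theta'\in V\setminus E_z .
\end{equation}
Put $\eta=1/(2Tn_0)$ and $n_1=\lceil C\eta^{-2}\rceil\ge Tn_0$. We claim that one of the following holds:
\begin{enumerate}[label=(\Roman*)]
\item $V$ is covered by $n_1$ reductions;
\item the uniform distribution $\nu_V$ on some list of $n_1$ points of $V$ satisfies $\nu_V(E_z)\le1/T$ for all $z$.
\end{enumerate}
Rank is witnessed by finitely many points, so the closure of $\mathcal S$ in the compact space $\{0,1\}^V$ consists of reductions. If (I) fails, compactness gives a finite $V_0\subseteq V$ that no $n_1$ members of $\mathcal S$ cover.

The family $\mathcal S$ and its dual have VC dimension at most $C$. Suppose that some distribution on $\mathcal S$ covered each point of $V_0$ with probability at least $\eta$. The $\eps$-net theorem would then give a cover of size $C\eta^{-1}\log(2/\eta)\le n_1$, which is impossible. By the finite minimax theorem, some distribution on $V_0$ therefore gives mass at most $\eta$ to every member of $\mathcal S$. By the VC approximation theorem, some list of $n_1$ points gives each member mass at most $2\eta$. This proves (II).

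\emph{Step 3: experts.}
Fix finitely many semialgebraic functions $[0,1]^q\to[0,1]$ that approximate every $L$-Lipschitz one to within $1/T$. Rounding the reported $\ell'$ to one of them gives a function $\hat u_t$ with $|\hat u_t-u_t|\le1/T$. All the $\hat u_t$ lie in one semialgebraic family.

An expert is a list of $d+1$ instructions $(t,i)\in\{0,\dots,T\}\times\{1,\dots,n_1\}$. It starts in state $\Theta$ and uses one instruction in each state $V$. In case (I), it moves at once to the $i$th set of a chosen cover. Otherwise it plays $\nu_V$ from the current round through round $t$. With $J$ denoting this interval, it then forms
\[
 W=\Bigl\{\theta\in V:\sum_{s\in J}\bigl(\hat u_s(\theta)-\E_{\nu_V}\hat u_s\bigr)>2\Delta(J)+4\Bigr\}.
\]
It chooses a cover of $W$ by $n_1$ reductions of $V$, and moves to the $i$th set. If an instruction cannot be carried out, the expert plays a default point from then on. For fixed $d$, $N$, and $T$, all these conditions are first-order. By definable choice, the covers and the lists can be selected as Borel functions of the feedback.

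\emph{Step 4: regret.}
Assume the event of Lemma~\ref{lem:conc}. Suppose that $\theta\in V$ lies in none of the sets $E_{z_s}$ with $s\in J$. Then \eqref{eq:diam} and (II) give $\bar u_s(\theta)-\E_{\nu_V}\bar u_s\le2/T$ for all $s\in J$, and so $\theta\notin W$. Thus $W\subseteq\bigcup_{s\in J}E_{z_s}$, and a cover of $W$ always exists.

Given $\theta^*\in\Theta$, consider the expert that ends each interval at the first round in which $\theta^*\in W$, or at round $T$, and always moves to a set containing $\theta^*$. Each move lowers the rank, so there are at most $d+1$ intervals. On an interval $J$, this expert loses at most $2\Delta(J)+5$ against $\theta^*$, measured by $\hat u$. By the Cauchy--Schwarz inequality, its total loss is at most $C\sqrt{(d+1)T\log(2LT)}$.

There are $((T+1)n_1)^{d+1}$ experts, and $\log n_1\le C\log(2ALT)$. Exponential weights over them has regret at most $C\sqrt{(d+1)T\log(2ALT)}$ to the best expert, on every sequence. Rounding and the exceptional event add at most $3$.
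\end{proof}

\section{Proofs of the boundary criteria and of sharpness}\label{app:criteria}

\begin{proof}[Proof of Corollary~\ref{cor:monic}]
Count distinct roots, and put $g=(\#\{\text{roots}<\theta\}+\#\{\text{roots}\le\theta\})/(2d)$ and $h=(\theta,g)$. The function $g$ is semialgebraic and nondecreasing in $\theta$. Every allowed utility is a $\max\{L,2d\}$-Lipschitz function of $h$, and every $L$-Lipschitz function of $h$ is allowed. It remains to relate $\mathcal N$ to stability.

Suppose that there are arbitrarily long $\gamma$-ladders. We may assume that their tests share $\iota$ and $\sigma$. The coordinate $\theta$ supports only ladders of length $O(1/\gamma)$, so the tests concern $g$. Then $\sigma g(\theta_{j+1},z_j,\cdot)>\sigma g(\theta_{j-1},z_j,\cdot)$ on the cube of $\tau_j$. Hence $\theta_1,\theta_3,\dots$ is strictly monotone, and each closed interval between consecutive terms contains a root with probability at least $\gamma^k$. Alternate intervals are disjoint, so $\mathcal N(\gamma^k)=\infty$.

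Conversely, suppose that the model is stable. Take $m\ge3$ intervals $I_1<\dots<I_m$ counted by $\mathcal N(\eps)$, with inputs $z_j$. For $2\le j\le m$, choose $\theta_j$ strictly between $I_{j-1}$ and $I_j$. Then $\|g(\theta_{j+1},z_j,\cdot)-g(\theta_j,z_j,\cdot)\|_1\ge\eps/d$ for $2\le j<m$. Lemma~\ref{lem:cube}(b), applied to $g$, gives a test of width $\gamma\ge c\eps^2$ that separates $\theta_{j+1}$ from $\theta_j$. By monotonicity, it separates all later points from all earlier ones. Binary search gives $\rk_\gamma(\Theta)\ge\lfloor\log_2(m-1)\rfloor$, so Theorem~\ref{thm:gap} gives $m\le(2/\eps)^C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
The coordinates $x$ of $h$ are bounded and do not depend on $z$. They are nearly constant on a long subsequence, so they do not affect stability. For unit vectors $e,e'$, the probability that $\langle\alpha,e\rangle$ and $\langle\alpha,e'\rangle$ have different signs is comparable to $\|e-e'\|$, because the cube lies between two centered balls. The same holds if either vector is zero. The $L^1$ distance between sign indicators is therefore comparable to the distance between the values of $G$.
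\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compact}]
By dominated convergence, $(\theta,z)\mapsto h_{\theta,z}$ is continuous into $L^1$, hence uniformly continuous. Every long sequence in the compact set $\Theta\times Z$ has two nearby terms, and these violate \eqref{eq:asym}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conditioning}]
Consider the single model with inputs $\{(z,\delta):z\in Z_\delta\}$ and response $\delta h$. In a $\gamma$-ladder, every test other than the first and last sees responses that differ by at least $\gamma$, so it has $\delta\ge\gamma$. Dividing the threshold of each such test by its $\delta$ gives a $\gamma$-ladder of $(\Theta,Z_\gamma,h)$. The new model is therefore stable. An $L$-Lipschitz function of $h$ is an $(L/\delta)$-Lipschitz function of $\delta h$, so Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Stability in Example~\ref{ex:circles}]
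The normalized feature is a continuous function of $\varrho(\theta,z)=\|\theta-z\|/\|z\|^2\in[0,\infty]$. Given $\eps$, there is $M$ such that two values of $G$ at distance at least $\eps$ cannot both have $\varrho>M$. Take a long sequence as in Corollary~\ref{cor:features}. By Ramsey's theorem, and reversing the order if needed, we may assume that $\varrho(\theta_i,z_j)\le M$ for all $i>j$.

By uniform continuity, only boundedly many terms have $\|z_j\|\ge1/(4M)$. Discard them. Every remaining $z_j$, except the last, is within $M\|z_j\|^2\le\|z_j\|/4$ of the last parameter. These norms $\|z_j\|$ are thus comparable to one number $\lambda$. Apart from the two end terms, all the $\theta_i$ and $z_j$ then lie within $O(M\lambda^2)$ of $z_1$. On these terms, $\varrho$ is a uniformly Lipschitz function of the bounded quantities $(\theta-z_1)/\lambda^2$, $(z-z_1)/\lambda^2$, and $\lambda/\|z\|$. The pigeonhole principle bounds the length.
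\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Call a round \emph{active} if $\omega\le s$. In an active round, $h$ jumps at the point $c+\delta\omega/s\in[c,c+\delta]$.

\emph{Lower bound.}
Put $s=T^{-1/(a+1)}$ and $m=\lfloor sT\rfloor$, so that $\delta=e^{-sT}<2^{-m}$. Draw $\theta^*$ uniformly from $\{i2^{-m}:0\le i<2^m\}$. Run binary search for it in $m$ phases of $\lfloor1/s\rfloor$ rounds, with uniform noise. In each phase, let $c$ be the largest remaining candidate in the lower half. In active rounds, give utility one to the side of the jump that contains $\theta^*$, and zero to the other. In all other rounds, let $\ell_t\equiv1/2$.

The parameter $\theta^*$ is optimal in every round. A phase has an active round with probability at least $1-e^{-1/2}$. In its first active round the learner knows nothing about the side, and loses $1/2$ in expectation. The regret is $\Omega(m)=\Omega(T^{a/(a+1)})$.

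\emph{Upper bound.}
We use a tree of forecasters, as in \citet{cggg}. Let $2^J\asymp T^{1/(a+1)}$. Level $0$ is the interval $[0,1]$. For $1\le j\le J$, level $j$ consists of the dyadic intervals of the largest length not exceeding $2^{-j}\exp(-2^{aj})$.

The utility is nonconstant on a given interval of level $j$ with probability at most $A2^{-j}$. If $s\le2^{-j}$, this bounds the probability that the round is active. Otherwise $\delta\ge\exp(-2^{aj})$, and the jump lies in the interval for a set of $\omega$ of length at most $2^{-j}$.

Each interval of level $J$ plays one of its points. Each interval of level $j<J$ runs exponential weights, with rate $\eta_j$, over the expected utilities of its children. These utilities are equal unless $u_t$ is nonconstant on the interval. Its expected regret to a fixed child is therefore at most $O(2^{aj})/\eta_j+\eta_jAT2^{-j}$. Optimize $\eta_j$ and sum along the path to a fixed $\theta$. The expected regret to $\theta$ is at most
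\[
 \sum_{j<J}O\Bigl(\sqrt{AT2^{(a-1)j}}\Bigr)+AT2^{-J}=O\bigl(T^{a/(a+1)}\bigr).
\]
By Lemma~\ref{lem:conc}, passing to the best parameter in hindsight adds $O(\sqrt{T\log(2LT)})$.

Finally, an o-minimal expansion of the real field that is not polynomially bounded defines $\exp$ \citep{miller}. It then defines $Z$, and the dichotomy fails for it.
\end{proof}

\section{Proof of the graph-learning application}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
This is a model of the type in Corollary~\ref{cor:features}, with $F_v=(f_v,1-f_v)$, $\alpha=(C^{\rm FN},-C^{\rm FP})$, and density bound $4A$. Consider the spanning forests that have exactly one labeled vertex in each tree, and weight each by the product of its edge weights. By the matrix-tree theorem, $f_v$ is the weighted fraction of these forests in which the tree of $v$ has a positive label.

Suppose that two inputs have the same labeled graph and the same zero pattern, and that their nonzero features agree up to factors $e^{\pm\eta}$. Their forest weights then agree up to factors $e^{\pm O(\eta)}$. Their scores therefore differ by $O(\eta)$, uniformly in $\theta$.

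For $\delta>0$, every long sequence $(\theta_i,z_i)$ has a long subsequence whose inputs are this close to one input $z$. In it, two parameters $\theta_i,\theta_j$ have scores within $\eta$ of each other on $z$. Then $\|G(\theta_i,z_j)-G(\theta_j,z_i)\|=O(\eta)$. So the model is stable for each $\delta>0$, and Corollary~\ref{cor:conditioning} gives the upper bound.

For $\delta=0$, let $z_j$ join one unlabeled vertex to a positive vertex with features $4^{-j}e_1$, and to a negative vertex with features $e_2$. Let $\theta_i=(1,4^{-i},1,\dots,1)$. The score is at least $4/5$ for $i>j$, and at most $1/5$ for $i<j$. Run the binary search of Appendix~\ref{app:stability} with uniform costs, and let the true label be $\ind\{i^*>j_t\}$. The expected cost of the learner in each round is at least $\frac12\E\min\{C^{\rm FN},C^{\rm FP}\}=1/6$. That of $\theta_{i^*}$ is at most $\E[C^{\rm FN}\ind\{4C^{\rm FN}\le C^{\rm FP}\}]=1/96$. The difference exceeds $1/7$.
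\end{proof}

\end{document}
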